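# A Short Proof of the Limit Theorem for Partially Linear Varying Coefficient Modal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ullah, Wang, and Yao (2022) estimate a semiparametric partially linear varying coefficient (SPLVC) modal regression in three stages. Their basic theorem gives the rate and the joint normal limit of a local maximizer of the first-stage objective at an interior point. We give a short proof of it for i.i.d. data with a smooth error density, under their bandwidth conditions and with four conditional moments of the covariates. One Cauchy–Schwarz bound linearizes the score uniformly, so neither the sample Hessian nor a cubic remainder has to be studied. The same bound yields their third-stage limit when the plugged-in slope has error $o_p(n^{-1/4})$. It also yields a second-stage expansion when the plugged-in function is independent of the sample and uniformly accurate enough. Some restriction is needed here: a Gaussian example, with an admissible kernel that vanishes near the origin, contradicts their second- and third-stage theorems as stated.

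**Keywords:** Asymptotic normality, Local linear estimation, Modal regression, Partially linear varying coefficient.

**JEL Classification:** C13, C14.

## 1 Introduction

Modal regression describes how the most likely value of a response changes with the covariates. Ullah, Wang, and Yao (2022), henceforth UWY, study it in the model

$$Y_i=X_i^T\alpha_0(U_i)+Z_i^T\beta_0+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^k$, $U_i\in[0,1]$, and $\epsilon_i$ has conditional mode zero. They fit all coefficients locally, then refit $\beta_0$ globally, and finally refit $\alpha_0$. Their Theorems 2.1 and 2.2 give the rate and joint limit law of the local fit. We regard this pair as the main theorem, since the arguments for the later stages repeat its proof.

Two methods of proof are in use for such estimators. For linear modal regression with bandwidth $h$, Kemp and Santos Silva (2012) treat the global maximizer through convergence of the sample Hessian. They assume $nh^5/\log n\to\infty$ and more than five moments; see also Yamasaki and Tanaka (2019). Yao and Li (2014), Yao and Xiang (2016), and UWY instead expand the objective to third order and compute moments term by term. In UWY this takes about a dozen multiple integrals and leaves some steps open. The intermediate point in the cubic remainder is replaced by $\epsilon_i$, the variance of that remainder involves sixth moments, and bounds derived at one parameter value are used over a sphere.

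Our proof rests on one observation. By Cauchy–Schwarz, each summand of the score is Hölder continuous of order $1/2$ in the parameter, and the second moment of its Hölder constant can be bounded in one line. This gives a uniform linear approximation of the score with four moments and no logarithm. Existence, rate, and limit law all follow from that approximation. The strategy of linearizing an estimating equation goes back to Huber (1967) and Pollard (1985), and a local process argument for the kernel mode appears in Eddy (1980). The chaining step, which we prove in full, is the classical one of Dudley (1967) and Jain and Marcus (1975). Our contribution is the Hölder bound that makes these tools fit the problem.

The later stages require more care. We prove versions of UWY's Theorems 2.3–2.6 under explicit conditions on the plugged-in estimator, and show by example that the printed versions are false. We do not give a general theory for the second stage computed on the same sample. Nor do we treat their test or penalized estimator.

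Section 2 states the main theorem, Section 3 treats the plug-in stages, and Section 4 concludes. Proofs are in the supplement, where S-1 and S-2 contain the whole proof of the main theorem.

## 2 SPLVC Modal Regression

### 2.1 Local Linear Modal Estimators

Let $\phi$ be the standard normal density and $K$ a kernel. Write $\phi_h(x)=\phi(x/h)/h$, and define $K_h$ likewise. The **first stage** maximizes

$$\frac1n\sum_{i=1}^nK_{h_2}(U_i-u)\,\phi_{h_1}\big(Y_i-X_i^T\{a+b(U_i-u)\}-Z_i^T\beta\big)\tag{2.1}$$

over $(a,b,\beta)$. The fitted value of $a$ is $\hat\alpha(u)$. The **second stage** obtains $\tilde\beta$ by maximizing

$$\frac1n\sum_{i=1}^n\phi_{h_3}\big(Y_i-X_i^T\hat\alpha(U_i)-Z_i^T\beta\big).\tag{2.2}$$

The **third stage** maximizes (2.1) over $(a,b)$, with $\beta=\tilde\beta$ and with $(h_4,h_5)$ in place of $(h_1,h_2)$. We describe a first-stage parameter by its scaled error, the column vector

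$$t=\big(a-\alpha_0(u),\ h_2\{b-\alpha_0'(u)\},\ \beta-\beta_0\big).$$

### 2.2 Asymptotic Properties

Put $V=(X,U,Z)$ and $N=1+\|X\|+\|Z\|$. Let $f(\cdot|V)$ be the conditional density of $\epsilon$, and let $f_j=f^{(j)}(0|V)$. With $W_w=(X^T,wX^T,Z^T)^T$, define

$$\begin{aligned}
\Gamma&=\int E(f_2W_wW_w^T|U=u)K(w)\,dw,&\Sigma&=\int E(f_0W_wW_w^T|U=u)K^2(w)\,dw,\\
\Lambda_1&=\int E(f_3W_w|U=u)K(w)\,dw,&\Lambda_2&=\int E(f_2W_wX^T|U=u)w^2K(w)\,dw.
\end{aligned}\tag{2.3}$$

These are the block matrices of UWY's Theorem 2.2. Let $\kappa=\int\phi'(x)^2dx=\int x^2\phi^2(x)\,dx$, and set

$$\delta_n=(nh_2h_1^3)^{-1/2}+h_1^2+h_2^2,\qquad \mu_n=\tfrac12\Gamma^{-1}\{h_2^2\Lambda_2\alpha_0''(u)-h_1^2\Lambda_1\},\qquad \Omega=\frac{\kappa\,\Gamma^{-1}\Sigma\Gamma^{-1}}{f_U(u)}.$$

We use the following conditions.

**A1** The observations are i.i.d. and follow (1.1).

**A2** The point $u$ lies in $(0,1)$. The density $f_U$ of $U$ is positive and continuous at $u$, and $\alpha_0$ is twice continuously differentiable near $u$.

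**A3** $K$ is a bounded, symmetric probability density with compact support.

**A4** $f_1=0$. For constants $c,C>0$ not depending on $V$, the density $f(\cdot|V)$ is bounded by $C$ and has four continuous derivatives bounded by $C$ on $[-c,c]$.

**A5** $E(N^4|U=v)$ is bounded for $v$ near $u$. The conditional expectations in (2.3) are continuous at $u$, and $\Gamma$ is negative definite.

These conditions come from UWY's C1–C7, with three conventions made explicit: the density bounds are uniform in $V$, the moments are conditional on $U$, and the conditional expectations are continuous. Their calculations use all three. We do not need moments beyond the fourth, differentiability of $f_U$, or a global mode.

**Theorem 2.1.** *Suppose that A1–A5 hold, $h_1,h_2\to0$, $h_2^2/h_1\to0$, and $nh_2h_1^5\to\infty$. With probability tending to one, (2.1) has a local maximizer, whose scaled error satisfies $\hat t=O_p(\delta_n)$.*

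**Theorem 2.2.** *Under the same conditions, take any sequence of stationary points of (2.1) with $\hat t=o_p(h_1)$. This includes every sequence as in Theorem 2.1. Then*

$$\hat t=\mu_n+(nh_2h_1^3)^{-1/2}\zeta_n+o_p(\delta_n),\qquad\zeta_n\xrightarrow{d}\mathcal N(0,\Omega).\tag{2.4}$$

*If also $nh_2^5h_1^3=O(1)$ and $nh_2h_1^7=O(1)$, then*

$$\sqrt{nh_2h_1^3}\,(\hat t-\mu_n)\xrightarrow{d}\mathcal N(0,\Omega).$$

*If these two quantities tend to zero, $\mu_n$ may be omitted.*

**Remark 1.** The constants in UWY's theorem are those of the normal kernel. Our proof applies unchanged to any symmetric, compactly supported $C^2$ density $\phi$, with $\kappa=\int\phi'^2$ and with $\Lambda_1$ multiplied by $\int x^2\phi(x)\,dx$.

## 3 Plug-in Modal Estimators

### 3.1 Asymptotic Properties

Let $J=E(f_2ZZ^T)$, $L=E(f_0ZZ^T)$, and $M=E(f_3Z)$.

**Theorem 3.1.** *Suppose that A1 and A4 hold, $EN^4<\infty$, $J$ is negative definite, $h_3\to0$, and $nh_3^5\to\infty$. In (2.2), replace $\hat\alpha$ by $\alpha_0+\Delta$, where $\Delta$ is independent of the sample and $\sup_v\|\Delta(v)\|=o_p(h_3)$. With probability tending to one there is a local maximizer with $\tilde\beta-\beta_0=o_p(h_3)$. Every sequence of stationary points with this property satisfies*

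$$\tilde\beta-\beta_0=-\tfrac12h_3^2J^{-1}M+(nh_3^3)^{-1/2}\zeta_n-J^{-1}E\{f_2ZX^T\Delta(U)|\Delta\}+o_p\big((nh_3^3)^{-1/2}+h_3^2\big),$$

*where $\zeta_n\xrightarrow{d}\mathcal N(0,\kappa J^{-1}LJ^{-1})$.*

The third term is a first-step correction of the kind studied by Newey (1994). It vanishes if $\Delta=0$ or $E(f_2ZX^T|U)=0$. In those cases we recover the conclusions of UWY's Theorems 2.3 and 2.4, except that their printed bias has the opposite sign.

For the third stage, let $\tilde t$ be the scaled error of $(a,b)$. Define $\tilde\delta_n,\tilde\mu_n,\tilde\Omega$ as in Section 2.2, using $(h_4,h_5)$ and the blocks of (2.3) that belong to the first $2p$ coordinates. Write $\tilde\Gamma$ and $\Gamma_{12}$ for the upper left $2p\times2p$ and upper right $2p\times k$ blocks of $\Gamma$.

**Theorem 3.2.** *Suppose that the conditions of Theorem 2.1 hold for $(h_4,h_5)$. Let $\tilde\beta$ be any statistic, possibly computed from the same sample, with $\tilde\beta-\beta_0=o_p(h_4)$. With probability tending to one the third stage has a local maximizer with $\tilde t=o_p(h_4)$. Every sequence of stationary points with this property satisfies*

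$$\tilde t=\tilde\mu_n+(nh_5h_4^3)^{-1/2}\zeta_n-\tilde\Gamma^{-1}\Gamma_{12}(\tilde\beta-\beta_0)+o_p(\tilde\delta_n+\|\tilde\beta-\beta_0\|),$$

*where $\zeta_n\xrightarrow{d}\mathcal N(0,\tilde\Omega)$.*

Thus the conclusions of UWY's Theorems 2.5 and 2.6 hold, under the bandwidth conditions on $(h_4,h_5)$ stated there, whenever $\tilde\beta-\beta_0=o_p(\tilde\delta_n)$. An error of $o_p(n^{-1/4})$ always suffices, because

$$\tilde\delta_n\ge\{(nh_5h_4^3)^{-1/2}\}^{1/2}(h_4^2)^{3/8}(h_5^2)^{1/8}=n^{-1/4}.$$

### 3.2 Failure of the Oracle Property

UWY take $h_1,h_2=o(h_3)$ to remove the first-stage bias. However, averaging over $U_i$ can leave first-stage noise of order $\sigma_n=(nh_1^3)^{-1/2}$, which then exceeds $(nh_3^3)^{-1/2}$.

To make this precise, take $p=k=1$, $X=1$, $\alpha_0=0$, and $\beta_0=0$. Let $U\sim U[0,1]$, $Z\sim\text{Bernoulli}(1/2)$, and $\epsilon\sim\mathcal N(0,1)$ be independent, and let $K(w)=\mathbf 1\{1/2\le|w|\le1\}$. This example satisfies A1–A5 and UWY's C1–C7.

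**Theorem 3.3.** *In this example, let $h_j=n^{-\gamma_j}$ with $\gamma_1,\gamma_2>\gamma_3>0$ and $5\gamma_1+\gamma_2<1$. With probability tending to one, at every $u=U_i$ the objective (2.1) has exactly one stationary point in $\|t\|\le1/4$, and it is a local maximizer. Use these points in (2.2). Then (2.2) has a consistent local maximizer, and every consistent sequence of stationary points satisfies*

$$\tilde\beta/\sigma_n\xrightarrow{d}\mathcal N\big(0,\,2\kappa/\phi(0)\big).$$

**Remark 2.** Take $(\gamma_1,\gamma_2,\gamma_3)=(0.17,\,0.145,\,1/7)$ and $h_4=h_5=n^{-1/8}$. These bandwidths meet the hypotheses of UWY's Theorems 2.1–2.6. Their Theorems 2.3 and 2.4 assert $\tilde\beta=O_p(n^{-2/7})$, whereas the exact order is $\sigma_n=n^{-0.245}$. Theorem 3.2 then gives $\tilde\alpha(u)=-\tilde\beta/2+o_p(\sigma_n)$ for the third-stage estimator. This contradicts the rate $n^{-1/4}$ in their Theorems 2.5 and 2.6. Their second-stage claims also fail in this example at their recommended exponents $(0.15,\,0.15,\,0.143)$.

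## 4 Concluding Remarks

The limit theorem for local linear SPLVC modal regression follows from a single uniform approximation of the score. That approximation also shows how a preliminary estimate enters each later stage. A general description of the same-sample second stage is left open here. By Theorem 3.3, it must account for first-stage noise.

## Supplement: Proofs of Theorems

The letter $C$ denotes a constant that may change from line to line. Put $\psi_h=-\phi_h'$. By scaling,

$$\int|\psi_h|=Ch^{-1},\qquad\int\psi_h^2=\kappa h^{-3},\qquad\int\psi_h^4=Ch^{-7},\qquad\int\psi_h'^2=Ch^{-5}.$$

### S-1: Linearization of the Score

We use two textbook facts about independent random signs $\eta_i$.

- For independent random functions $g_i$, also independent of the signs, $E\sup_t|\sum_i\{g_i(t)-Eg_i(t)\}|\le2E\sup_t|\sum_i\eta_ig_i(t)|$ (van der Vaart and Wellner, 1996, Lemma 2.3.1).
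- For fixed vectors $a_1,\dots,a_m\in\mathbb R^n$, $E\max_l|\sum_i\eta_ia_{li}|\le\sqrt{2\log(2m)}\max_l\|a_l\|$ (Boucheron et al., 2013, Section 2.5).

**Lemma S1.** *Let $(g_i,H_i)$ be i.i.d., where $g_i$ is a real function on the ball $\|t\|\le r$ in $\mathbb R^d$ with $|g_i(0)|\le H_i$ and $|g_i(t)-g_i(t')|\le H_i(\|t-t'\|/r)^{1/2}$. Then*

$$E\sup_t\Big|\frac1n\sum_i\{g_i(t)-Eg_i(t)\}\Big|\le C_d(EH_1^2/n)^{1/2}.$$

*Proof.* Rescale so that $r=1$. By continuity, it suffices to consider $\|t\|<1$. Obtain $t^{(j)}$ by rounding each coordinate of $t$ toward zero to a multiple of $2^{-j}$, so that $t^{(0)}=0$. The pair $(t^{(j)},t^{(j-1)})$ takes at most $2^{(j+1)d}$ values, and its members are within $\sqrt d\,2^{-j}$ of each other. Write

$$g_i(t)=g_i(0)+\sum_{j\ge1}\{g_i(t^{(j)})-g_i(t^{(j-1)})\}.$$

Given the data, the second fact bounds $E\sup_t|\sum_i\eta_ig_i(t)|$ by $C_d(\sum_iH_i^2)^{1/2}\sum_{j\ge0}\{(j+1)2^{-j}\}^{1/2}$. The series converges. Apply the first fact and Jensen's inequality. □

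Each stage has an objective of the form

$$Q(t)=\frac1n\sum_i\omega_i\,\phi_h(\epsilon_i+R_i-W_i^Tt),$$

where $\omega\ge0$, $W\in\mathbb R^d$, and $R$ are functions of $V$ that may depend on $n$. Define

$$\xi=\frac1n\sum_i\omega_iW_i\psi_h(\epsilon_i),\qquad A=E(\omega f_2WW^T),\qquad B=E(\omega f_2WR).$$

**Lemma S2.** *Assume A1 and A4, and let $0<r\le h\le1$ and $0<\tau\le1$. Suppose that $\omega\le C/\tau$ and $E(\omega N^4)\le C$, and that $\|W\|\le CN$ and $|R|\le CrN$ wherever $\omega>0$.*

*(i) We have*

$$E\sup_{\|t\|\le r}\|\nabla Q(t)-(\xi-B+At)\|\le C\,\frac rh\,\{(n\tau h^3)^{-1/2}+h^2\}.$$

*(ii) We have $E\xi=\frac12h^2E(\omega f_3W)+O(h^3)$. If $h\to0$, $n\tau h\to\infty$, and $\tau E(\omega^2f_0WW^T)\to S$, then $\sqrt{n\tau h^3}\,(\xi-E\xi)\xrightarrow{d}\mathcal N(0,\kappa S)$.*

*Proof.* Put $s(t)=W^Tt-R$. Where $\omega>0$ and $\|t\|\le r$, we have $|s(t)|\le\rho:=CrN$. Then

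$$\nabla Q(t)=\xi+\frac1n\sum_ig_i(t),\qquad g(t)=\omega W\{\psi_h(\epsilon-s(t))-\psi_h(\epsilon)\}.$$

*Fluctuation.* Let $D=\int_{-\rho}^{\rho}\psi_h'(\epsilon-x)^2dx$. Since $f$ is bounded, $E(D|V)\le C\rho h^{-5}$. By Cauchy–Schwarz,

$$|\psi_h(\epsilon-s)-\psi_h(\epsilon-s')|\le(D|s-s'|)^{1/2}\qquad\text{for }|s|,|s'|\le\rho.$$

So Lemma S1 applies to each coordinate of $g$, with $H=C\omega N(DrN)^{1/2}$. Since

$$EH^2\le Cr^2h^{-5}E(\omega^2N^4)\le Cr^2/(\tau h^5),$$

the centered average of the $g_i$ has expected supremum at most $Cr(n\tau h^5)^{-1/2}$. This is the first term of the bound in (i).

*Mean.* Let $m(s)=E\{\psi_h(\epsilon-s)|V\}=(f*\phi_h)'(s)$, and note that $|m|\le C/h$. Split $f=\chi f+(1-\chi)f$, where $\chi$ is a smooth cutoff supported in $(-c,c)$ and equal to one on $[-c/2,c/2]$. For $|s|\le c/4$, the second piece contributes $O(h^3)$ to $m$, $m'$, and $m''$, by the decay of $\phi$. In the first piece, the derivatives may be moved onto $\chi f$. Using $f_1=0$ and the symmetry of $\phi$, we obtain, uniformly in $V$,

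$$m(0)=\tfrac12h^2f_3+O(h^3),\qquad m'(0)=f_2+O(h),\qquad\sup_{|s|\le c/4}|m''(s)|\le C.\tag{S.1}$$

Consequently, for every real $s$,

$$|m(s)-m(0)-f_2s|\le C(h|s|+|s|^3/h).$$

For $|s|\le c/4$ this follows from (S.1) and $s^2\le h|s|+|s|^3/h$. For larger $|s|$ it follows from $|m|\le C/h$. Therefore

$$\|Eg(t)-(At-B)\|\le C(hr+r^3/h)E(\omega N^4)\le Crh,$$

which proves (i).

*Normal limit.* The formula for $E\xi$ follows from (S.1). Also,

$$h^3E\{\psi_h^2(\epsilon)|V\}=\int\phi'(x)^2f(hx|V)\,dx=\kappa f_0+O(h),$$

so the covariance of $\sqrt{n\tau h^3}\,\xi$ tends to $\kappa S$. The fourth moments of its summands add up to at most

$$Cn(\tau h^3/n)^2\tau^{-3}h^{-7}=C/(n\tau h)\to0.$$

Lyapunov's theorem gives (ii). □

### S-2: Proof of Theorems 2.1 and 2.2

The objective (2.1) equals $Q(t)$ with $h=h_1$, $\tau=h_2$, and

$$\omega=K_{h_2}(U-u),\qquad W=W_{(U-u)/h_2},\qquad R=X^T\{\alpha_0(U)-\alpha_0(u)-\alpha_0'(u)(U-u)\}.$$

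Where $\omega>0$, we have $R=\frac12(U-u)^2X^T\{\alpha_0''(u)+o(1)\}$. The substitution $U=u+h_2w$ gives

$$A\to f_U(u)\Gamma,\qquad h_2E(\omega^2f_0WW^T)\to f_U(u)\Sigma,\qquad B-E\xi=f_U(u)\Gamma\mu_n+o(\delta_n).\tag{S.2}$$

The bandwidth conditions imply $\delta_n=o(h_1)$. Take any deterministic $r$ with $\delta_n=o(r)$ and $r=o(h_1)$. Then $|R|\le Ch_2^2N\le CrN$ where $\omega>0$, so Lemma S2 gives $\xi-B=O_p(\delta_n)$ and

$$\nabla Q(t)=\xi-B+At+o_p(\delta_n)\qquad\text{uniformly in }\|t\|\le r.\tag{S.3}$$

On the sphere $\|t\|=r$, we therefore have $t^T\nabla Q(t)=t^TAt+o_p(r^2)$. With probability tending to one this is negative on the whole sphere. The maximum of $Q$ over the ball is then attained in the interior, which gives a local maximizer with $\hat t=o_p(h_1)$.

Now take any sequence of stationary points with $\hat t=o_p(h_1)$. For a suitable choice of $r$, it lies in the ball with probability tending to one. By (S.3),

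$$\hat t=A^{-1}(B-E\xi)-A^{-1}(\xi-E\xi)+o_p(\delta_n).$$

Together with (S.2) and Lemma S2(ii), this proves (2.4), and hence $\hat t=O_p(\delta_n)$. The additional conditions in Theorem 2.2 make $\sqrt{nh_2h_1^3}\,\delta_n$ bounded. If both quantities tend to zero, then $\sqrt{nh_2h_1^3}\,\mu_n\to0$ as well. □

### S-3: Proof of Theorem 3.1

Put $\delta=(nh_3^3)^{-1/2}+h_3^2$, and choose $r=o(h_3)$ with $\delta+\sup_v\|\Delta(v)\|=o_p(r)$. Condition on $\Delta$. On the event $\sup_v\|\Delta(v)\|\le r$, apply Lemma S2 with $h=h_3$, $\omega=\tau=1$, $W=Z$, and $R=-X^T\Delta(U)$.

Here $A=J$ and $B=-E\{f_2ZX^T\Delta(U)|\Delta\}=o_p(r)$, and (S.3) holds with $\delta$ in place of $\delta_n$. The last two paragraphs of S-2 give existence and $\tilde\beta-\beta_0=J^{-1}(B-\xi)+o_p(\delta)$. Lemma S2(ii) completes the proof. □

### S-4: Proof of Theorem 3.2

Choose $r=o(h_4)$ with $\tilde\delta_n+\|\tilde\beta-\beta_0\|=o_p(r)$. Use (S.3) with bandwidths $(h_4,h_5)$ on the ball of radius $2r$. Since it is uniform, we may evaluate it at $t=(t_1,\tilde\beta-\beta_0)$ for $\|t_1\|\le r$. Its first $2p$ coordinates show that the third-stage score is

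$$(\xi-B)_1+A_{11}t_1+A_{12}(\tilde\beta-\beta_0)+o_p(\tilde\delta_n).$$

All terms other than $A_{11}t_1$ are $o_p(r)$. The last two paragraphs of S-2 now apply, with $A_{11}\to f_U(u)\tilde\Gamma$ and $A_{11}^{-1}A_{12}\to\tilde\Gamma^{-1}\Gamma_{12}$. □

### S-5: Proof of Theorem 3.3

This proof is not needed for the preceding results. Put $\lambda=(nh_2h_1^5)^{-1/2}$ and $\nu=h_1\lambda$. Both are negative powers of $n$, and $\sigma_n^2=h_2\nu^2$. Let $F_h$ be the $\mathcal N(0,1+h^2)$ density, so that $E\phi_h(\epsilon-s)=F_h(s)$.

We use Bernstein's inequality (Boucheron et al., 2013, Section 2.8). It states that a sum of independent centered variables, each bounded by $a$ and with total variance at most $v$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2ax/3)\}$.

**(i) The design.** Define

$$\omega_{ij}=K_{h_2}(U_j-U_i),\qquad W_{ij}=\big(1,(U_j-U_i)/h_2,Z_j\big)^T,\qquad G_i=\frac1n\sum_j\omega_{ij}W_{ij}W_{ij}^T.$$

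By Bernstein's inequality and a union bound, the following hold with probability tending to one:

- Every interval of length $h_2$ contains at most $3nh_2$ of the $U_j$.
- $|n^{-1}\sum_jZ_j-1/2|\le1/\log n$.
- Every $G_i$ is within $1/\log n$ of $\int E(W_wW_w^T)K(w)\mathbf 1\{U_i+h_2w\in[0,1]\}\,dw$.

The last matrix is uniformly positive definite, since at least one side of each window lies in $[0,1]$. From now on we condition on a sequence of designs with these properties. Limits that hold along every such sequence also hold unconditionally.

**(ii) The first stage.** Let $Q_i$ be (2.1) at $u=U_i$, and put $\xi_i=\nabla Q_i(0)$. Let $\mathcal G_i$ be the event

$$\|\xi_i\|\le\nu\log n,\qquad\sup_{\|t\|\le1/4}\|\nabla^2Q_i(t)-E\nabla^2Q_i(t)\|\le\lambda\log n.$$

The entries of these two centered sums have variances $O(\nu^2)$ and $O(\lambda^2)$, respectively, and summands of size $O(\nu^2)$. The Hessian is Lipschitz in $t$ with constant $O(h_1^{-4})$. Bernstein's inequality on a grid of mesh $n^{-2}$ therefore gives $P(\mathcal G_i^c)\le n^{-10}$ for large $n$.

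The expected Hessian is $n^{-1}\sum_j\omega_{ij}W_{ij}W_{ij}^TF_{h_1}''(W_{ij}^Tt)$. It is uniformly negative definite on the ball, where $|W_{ij}^Tt|\le1/2$, and it equals $F_{h_1}''(0)G_i+O(\|t\|)$. Hence on $\mathcal G_i$ the function $Q_i$ is uniformly strictly concave on the ball. It has a unique stationary point $\hat t_i$ there, which is a maximizer of norm $O(\nu\log n)$. Integrating the Hessian from $0$ to $\hat t_i$ gives

$$F_{h_1}''(0)\,\hat t_i=-G_i^{-1}\xi_i+O(\nu\lambda\log^2n).\tag{S.4}$$

Let $\Delta_i$ be the first coordinate of $\hat t_i$ on $\mathcal G_i$, and zero otherwise. With probability tending to one, $\Delta_i=\hat\alpha(U_i)$ for all $i$. The variable $\Delta_i$ is an odd function of the errors. It involves only those $\epsilon_j$ with $h_2/2\le|U_j-U_i|\le h_2$.

**(iii) The second-stage score.** With $\Delta_i$ in place of $\hat\alpha(U_i)$, the derivative of (2.2) is $T_1(\beta)+T_2(\beta)$, where

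$$T_1(\beta)=\frac1n\sum_iZ_iF_{h_3}'(\Delta_i+\beta),\qquad T_2(\beta)=\frac1n\sum_iZ_ie_i(\beta),$$

and $e_i(\beta)=\psi_{h_3}(\epsilon_i-\Delta_i-\beta)-F_{h_3}'(\Delta_i+\beta)$.

Both $e_i$ and $e_i'$ have mean zero given all errors other than $\epsilon_i$. Cut $[0,1]$ into half-open cells of length $h_2/2$, and group the cells by their index modulo three. For distinct $i,j$ in one group, $|U_i-U_j|$ is below $h_2/2$ or above $h_2$. Thus $e_j$ does not involve $\epsilon_i$, and the two terms are uncorrelated. It follows that

$$ET_2(\beta)^2\le C/(nh_3^3),\qquad ET_2'(\beta)^2\le C/(nh_3^5).$$

Hence $T_2(0)=o_p(\sigma_n)$, and

$$\sup_{|\beta|\le1}\frac{|T_2(\beta)-T_2(0)|}{|\beta|+\sigma_n}\le\int_{-1}^1\frac{|T_2'(s)|}{|s|+\sigma_n}\,ds=O_p\big((nh_3^5)^{-1/2}\log n\big)=o_p(1).$$

Also, $\max_i|\Delta_i|\to0$ and $F_{h_3}''(0)\to-\phi(0)$. So, uniformly on any shrinking neighborhood of zero,

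$$T_1(\beta)+T_2(\beta)=T_1(0)-\tfrac12\phi(0)\beta+o_p(|\beta|+\sigma_n).\tag{S.5}$$

**(iv) The leading term.** Let $q_i=-(1,0,0)G_i^{-1}\xi_i$ and $c_n=F_{h_3}''(0)/F_{h_1}''(0)$, so that $c_n\to1$. Define $\rho_i=F_{h_3}'(\Delta_i)-c_nq_i$. By (S.4), $\rho_i=O(\nu\lambda\log^2n)$ on $\mathcal G_i$, and $|\rho_i|\le Cn$ elsewhere. Thus $\max_iE\rho_i^2=o(\nu^2)$.

Each $\rho_i$ is odd in the errors and so has mean zero. Moreover, $\rho_i$ and $\rho_j$ are independent when $|U_i-U_j|>2h_2$. Therefore $E(n^{-1}\sum_iZ_i\rho_i)^2=o(h_2\nu^2)=o(\sigma_n^2)$, and

$$T_1(0)=-\frac{c_n}n\sum_jv_j\psi_{h_1}(\epsilon_j)+o_p(\sigma_n),\qquad v_j=\frac1n\sum_iZ_i\omega_{ij}(1,0,0)G_i^{-1}W_{ij}.$$

The $v_j$ are bounded and depend only on the design. For $U_j\in[2h_2,1-2h_2]$ and $\omega_{ij}>0$, part (i) gives, uniformly,

$$(1,0,0)G_i^{-1}=(2,0,-2)+o(1),\qquad\frac1n\sum_iZ_i\omega_{ij}=\frac12+o(1).$$

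Hence $v_j=1-Z_j+o(1)$ for these $j$, and $n^{-1}\sum_jv_j^2\to1/2$. Lyapunov's theorem yields $T_1(0)/\sigma_n\xrightarrow{d}\mathcal N(0,\kappa\phi(0)/2)$.

By (S.5), with probability tending to one the score is positive at $-\sigma_n\log n$ and negative at $\sigma_n\log n$. This gives a consistent local maximizer. The same equation shows that every consistent stationary point equals $2T_1(0)/\phi(0)+o_p(\sigma_n)$, which proves the theorem. □
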